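\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Memory and settling time in deterministic parameter identification under persistent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners and concurrent learning spend memory in order to identify a linear model faster than the gradient algorithm. We determine what memory can buy in the worst case over persistently exciting regressors. Let $n\ge 32$ be the number of parameters, and let $\kappa$ be the ratio of the regressor's energy bound to its excitation level. The gradient algorithm reduces the parameter uncertainty tenfold in $O(\kappa)$ excitation windows. We consider all deterministic identifiers, including nonlinear and time-varying ones, that retain $m$ bits at each of $q\ge 33n\ln\kappa$ sampling instants per window. Once $m$ exceeds a constant multiple of $n\log(q\kappa)$, the least number of windows needed is $\max\{1,\kappa\,2^{-\Theta(m/n^2)}\}$, up to factors polynomial in $q$. No upper limit is placed on $\kappa$ or $m$. In particular, for large $\kappa$, an accelerated settling time of $\sqrt\kappa$ windows requires on the order of $n^2\log\kappa$ bits, as many as a full record of sufficiently rich data. For continuous-time tuners, with or without soft resets, we deduce a tradeoff between order, robustness margin, and speed.
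\end{abstract}

\section{Introduction}

Persistent excitation (PE) makes the gradient algorithm for a linear parametric model uniformly exponentially stable \cite{morgan}. If the regressor is bounded by $M$ and has excitation level $\delta$ on windows of length $T$, a suitably tuned gradient algorithm reduces the parameter error by a fixed factor in $O(\kappa)$ windows, where $\kappa=M^2T/\delta$ \cite{sastry}. For a fixed number $n$ of parameters, this dependence on $\delta$ is sharp for the gradient algorithm \cite{chitour}. Weak excitation therefore means slow identification.

Two kinds of remedy have been studied. High-order tuners filter the gradient, in analogy with Nesterov's method, and use $O(n)$ states \cite{morse}, \cite{gaudio}, \cite{cui}. Concurrent learning records a spanning set of data points, which takes on the order of $n^2$ numbers \cite{chowdhary}. Le and Teel \cite{le-teel} prove uniform asymptotic stability of high-order tuners under PE and with concurrent learning, add soft resets, and observe numerically that the recorded data can greatly improve efficiency. Their comparison raises a question that stability analysis does not answer. Could a better arrangement of filters, gains, and resets provide acceleration under PE alone, or must speed be paid for with recorded data? If it must, what is the rate of exchange?

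Limits on learning with bounded memory are known in other settings. Raz proved that solving random linear equations modulo two takes quadratic memory or exponential time \cite{raz}; see also \cite{hamoudi}. Over the reals, approximately solving $n$ equations in one sweep needs quadratic memory \cite{dagan}. For isotropic Gaussian regressors, subquadratic memory forces the number of samples to grow with the required accuracy \cite{sharan}, at a logarithmic rate \cite{openai}. An exponential relation between bits and prediction error is given in \cite{alvarez} for a single compression of past data. There are also tradeoffs for optimization and feasibility oracles \cite{blanchard}, \cite{menart}. These results do not give a lower bound that grows with $\kappa$ under PE. The difficulty is that each single window of exact data determines the parameter, so the identifier must be defeated in nearly $\kappa$ successive windows while the parameter stays fixed.

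In this work, we find the rate of exchange. Let $J^*$ be the least number of windows in which a deterministic identifier can guarantee a tenfold reduction of uncertainty while retaining $m$ bits at each of $q$ sampling instants per window. For $n\ge32$, $q\ge33n\ln\kappa$, and $m\ge Cn\log_2(q\kappa)$, we prove that
\begin{equation}\label{eq:law}
c\,q^{-7}\,\kappa\,2^{-40m/n^2}\;\le\;J^*\;\le\;C\,q^{12}\max\bigl\{1,\;\kappa\,2^{-4m/n^2}\bigr\},
\end{equation}
with absolute constants $c,C>0$. Apart from the polynomial factors, each doubling of speed costs on the order of $n^2$ bits, however those bits are used. In Section~\ref{sec:lower}, we prove the lower bound. In Section~\ref{sec:upper}, we obtain the upper bound with a sampled tuner that records a coarsely quantized information matrix. In Section~\ref{sec:robust}, we treat continuous-time tuners and show that acceleration with few states forces a very small robustness margin.

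We do not determine the best constant in the exponent or the best polynomial factors. The lower bound concerns the worst regressor for a given deterministic identifier. It does not exclude acceleration on particular regressors, such as the sinusoids of \cite{le-teel}, or by randomized identifiers.

\section{Notation and definitions}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $|v|_A^2\coloneqq v^\top Av$, and $\sigma_{\min}$ for the least singular value. Symmetric matrices are compared in the semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The total variation distance $\tv(U,V)$ is the supremum of $|\E f(U)-\E f(V)|$ over Borel functions $f$ with values in $[0,1]$. It does not increase when the same Markov kernel is applied to $U$ and $V$.

Given $T>0$ and a positive integer $q$, let $t_k\coloneqq kT/q$. An \emph{$(m,q)$-identifier} consists of a set of at most $2^m$ states, an initial state $s_0$, and maps
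\begin{equation}\label{eq:identifier}
s_k=F_k\bigl(s_{k-1},\,(\phi,y^*)|_{[t_{k-1},t_k)}\bigr),\qquad \theta_k=H_k(s_k)\in\Re^n,
\end{equation}
driven by piecewise continuous data $\phi:\Re_{\ge0}\to\Re^n$ and $y^*:\Re_{\ge0}\to\Re$. We require only that, on piecewise constant data with prescribed switching times, $F_k$ be a Borel function of the values taken by the data. Thus the identifier has a free clock, reads the data exactly, and may use unlimited memory and computation between sampling instants.

\section{A limit on the settling time under persistent excitation}
\label{sec:lower}

Let the data be related by $y^*(t)=\phi^\top(t)\theta^*$, where $\theta^*\in\Re^n$ is unknown.

\begin{assumption}\label{as:PE}
The parameter satisfies $|\theta^*|\le1$. The regressor is piecewise continuous, and
\[
|\phi(t)|\le M,\qquad \int_t^{t+T}\phi(s)\phi^\top(s)\,ds\ge\delta I\qquad\forall t\ge0 .
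\]
\end{assumption}

The condition on $\phi$ is that of \cite[Assumption 1]{le-teel}. The positive numbers $M$, $T$, and $\delta$ may be used in designing the identifier. Let $\kappa\coloneqq M^2T/\delta$; taking traces shows that $\kappa\ge n$. For a positive integer $J$, an identifier \emph{settles in $J$ windows} if $|\theta_{qJ}-\theta^*|\le1/10$ for every pair $(\phi,\theta^*)$ satisfying Assumption~\ref{as:PE}.

To bound $J$ from below, we first feed the identifier a slowly drifting, underdetermined system of equations that is independent of most of the parameter. Such data are not consistent with a constant parameter. We direct the drift along a combination of equations that the identifier remembers poorly, and show that nearly the same distribution of states then arises from consistent, persistently exciting data. The comparison with a process driven by a hidden system of equations goes back to \cite{raz} and is explicit in \cite{hamoudi}. An adversary that avoids remembered directions appears, in a different problem, in \cite{menart}.

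\subsection{Three lemmas on random matrices}

Throughout this section, $n\ge32$ and
\[
p\coloneqq2\lfloor n/16\rfloor,\quad N\coloneqq n-p+1,\quad \beta\coloneqq n-2p,\quad \gamma\coloneqq2p+1,\quad D\coloneqq p(\beta-\gamma).
\]
Then $n/12\le p\le n/8$, $29\le N\le n$, and $D\ge n^2/19$. The last inequality, for $n=16r+j$ with $r\ge2$ and $0\le j\le15$, is equivalent to $16j^2+608r\le768r^2+96rj$, which holds in that range. For $Y,Z\in\Re^{p\times N}$ and invertible $S\in\Re^{p\times p}$, define the Gaussian weight
\[
G_{S,Y}(Z)\coloneqq\exp\bigl(-|S(Z-Y)|^2/2\bigr).
\]
The first lemma shows that a random walk cannot be concentrated on such a weight by choosing which rows to perturb.

\begin{lemma}\label{lem:walk}
Let $Z_0\in\Re^{p\times N}$ have independent standard Gaussian entries, and let $Z_{k+1}=Z_k+w_kg_k^\top$, where $w_k\in\Re^p$ is random and $g_k\in\Re^N$ is standard Gaussian and independent of $(Z_k,w_k)$. Then $\E\,G_{S,Y}(Z_k)\le|\det S|^{-\beta}$ for all $k$, $S$, and $Y$.
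\end{lemma}

\begin{proof}
Let $\Psi(W)\coloneqq\det(WW^\top)^{-\beta/2}=\prod_{i=1}^p d_i^{-\beta}$, where $d_i$ is the distance from row $i$ of $W$ to the span of the preceding rows. By Newton's theorem on the potential of a spherical shell, a rotationally invariant random vector $g\in\Re^{\beta+2}$ satisfies
\begin{equation}\label{eq:newton}
\E|a+g|^{-\beta}=\E\max\{|a|,|g|\}^{-\beta}\le\min\bigl\{|a|^{-\beta},\,\E|g|^{-\beta}\bigr\}\qquad\forall a\in\Re^{\beta+2}.
\end{equation}

Condition on $(Z_k,w_k)$ with $\Psi(Z_k-Y)<\infty$. Since $\Psi$ is invariant under orthogonal transformations on the left, we may suppose that only the last row is perturbed. Then only $d_p$ changes, and it is the norm of a projection onto a space of dimension $N-p+1=\beta+2$. Hence \eqref{eq:newton} gives $\E\Psi(Z_{k+1}-Y)\le\E\Psi(Z_k-Y)$.

For $W=Z_0-Y$, each $d_i$ is at least the norm of the projection of row $i$ onto a space of dimension $\beta+2$ determined by the preceding rows. For standard Gaussian $g\in\Re^{\beta+2}$,
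\[
\E|g|^{-\beta}=2^{-\beta/2}/\Gamma(\beta/2+1)\le(\e/\beta)^{\beta/2}.
\]
Applying \eqref{eq:newton} row by row, we obtain $\E\Psi(Z_k-Y)\le(\e/\beta)^{p\beta/2}$ for all $k$.

Finally, apply $\exp(-\sigma^2/2)\le(\beta/\e)^{\beta/2}\sigma^{-\beta}$ to the singular values of $S(Z-Y)$. This gives $G_{S,Y}(Z)\le(\beta/\e)^{p\beta/2}|\det S|^{-\beta}\Psi(Z-Y)$, and the claim follows.
\end{proof}

Call a random matrix $W\in\Re^{p\times N}$ \emph{spread} if $|W|\le n$ almost surely and
\begin{equation}\label{eq:spread}
\E\exp\bigl(-|W^\top u-\omega|^2/2\bigr)\le4\,(1+|u|^2)^{-\gamma/2}\qquad\forall u\in\Re^p,\ \omega\in\Re^N .
\end{equation}
This says that no combination of the rows of $W$ is too predictable. The next lemma is a Gaussian counterpart of the density-restoring partitions of \cite{goos}.

\begin{lemma}\label{lem:split}
Let $\zeta\in(0,1)$, and let $\nu$ be a measure of mass at most one on $\{|Z|\le n\}$ such that $\int G_{S,Y}\,d\nu\le|\det S|^{-\beta}$ for all $S$ and $Y$. Then there are finitely many Borel functions $\psi_i\ge0$ and pairs $(S_i,Y_i)$ such that
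\[
\sum_i\psi_i\le1,\qquad\int\Bigl(1-\sum_i\psi_i\Bigr)d\nu\le\zeta,\qquad\sigma_{\min}(S_i)\le C\zeta^{-1/D},
\]
and $S_i(Z-Y_i)$ is spread when the law of $Z$ is proportional to $\psi_i\nu$.
\end{lemma}

\begin{proof}
Suppose that $\psi_1,\dots,\psi_{i-1}$ have been chosen, and let $\chi\coloneqq1-\sum_{j<i}\psi_j$. Stop if $\int\chi\,d\nu\le\zeta$. Otherwise, let
\[
\Lambda\coloneqq\sup_{S,Y}\;|\det S|^{\gamma}\int G_{S,Y}\,\chi\,d\nu .
\]
The expression under the supremum is at most $\min\{|\det S|^\gamma,|\det S|^{\gamma-\beta}\}\le1$, and the pair $(I,0)$ shows that $\Lambda\ge\zeta\e^{-n^2/2}$. Choose $(S,Y)$ attaining at least $\Lambda/2$. Then
\begin{equation}\label{eq:det}
|\det S|^{\beta-\gamma}\le2\e^{n^2/2}/\zeta .
\end{equation}
Since $\sigma_{\min}(S)\le|\det S|^{1/p}$ and $D\ge n^2/19$, it follows that $\sigma_{\min}(S)\le C\zeta^{-1/D}$.

Let $Z$ have law proportional to $G_{S,Y}\chi\nu$, and let $W\coloneqq S(Z-Y)$. Given $u$ and $\omega$, put $B\coloneqq(I+uu^\top)^{1/2}$. The function $|W|^2+|W^\top u-\omega|^2$ is nonnegative and has quadratic part $|BW|^2$. It is therefore at least $|B(W-W_*)|^2$, where $W_*$ is its minimizer. Testing the supremum with the pair $(BS,\,Y+S^{-1}W_*)$ gives
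\[
\E\exp\bigl(-|W^\top u-\omega|^2/2\bigr)\le2(\det B)^{-\gamma}=2(1+|u|^2)^{-\gamma/2}.
\]
Testing it with $(S/\sqrt2,Y)$ gives $\E\exp(|W|^2/4)\le2^{1+p\gamma/2}$. As $p\gamma\le3n^2/64$, Markov's inequality shows that $|W|\le n$ with probability at least $1/2$. Conditioned on this event, $W$ is spread.

Set $(S_i,Y_i)\coloneqq(S,Y)$ and $\psi_i\coloneqq\chi\,G_{S,Y}\,\mathbf 1\{|S(Z-Y)|\le n\}\le\chi$. Then $\int\psi_i\,d\nu\ge\Lambda|\det S|^{-\gamma}/4$. By \eqref{eq:det}, this is bounded below by a positive number depending only on $n$ and $\zeta$, so the procedure stops.
\end{proof}

The third lemma shows that a small symmetric shift of $Wx$ is visible only at second order. Its first step is the averaged Fourier estimate familiar from projection theorems \cite{kaufman}. We also use Kolmogorov's inequality \cite{kolmogorov}: if $r\ge2$ and $\varphi\in C^r(\Re)$ satisfies $|\varphi|\le1$, then
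\begin{equation}\label{eq:kolm}
\sup|\varphi''|\le\tfrac{\pi}{2}\,\bigl(\sup|\varphi^{(r)}|\bigr)^{2/r}.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $W$ be spread, let $x,g\in\Re^N$ be standard Gaussian, and let the three be independent. For every $a\in\Re^p$,
\[
\tv\bigl((x,Wx),\;(x,Wx+a\,g^\top x)\bigr)\le Cn^2|a|^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu_x$ be the law of $Wx$ for fixed $x$, with characteristic function $\hat\mu_x$. If $W'$ is an independent copy of $W$, then \eqref{eq:spread} gives
\[
\E|\hat\mu_x(u)|^2=\E\exp\bigl(-|(W-W')^\top u|^2/2\bigr)\le4(1+|u|^2)^{-\gamma/2}.
\]
Let $r\coloneqq p/2$, an integer that is at least $2$, and let $Q(x)\coloneqq(2\pi)^{-p}\int(1+|u|^2)^r|\hat\mu_x(u)|^2du$. Then
\[
\E Q(x)\le\frac{4}{(2\pi)^p}\int_{\Re^p}\frac{du}{(1+|u|^2)^{(p+1)/2}}=\frac{4\pi^{(p+1)/2}}{(2\pi)^p\,\Gamma((p+1)/2)}\le(C/n)^r .
\]
Thus, for almost every $x$, $\mu_x$ has a density whose derivatives of order up to $r$ along any unit vector have $L^2$ norm at most $Q(x)^{1/2}$. The density is supported in the ball of radius $n|x|$, whose volume is at most $(Cn|x|^2)^r$. By the Cauchy--Schwarz inequality, the same derivatives have $L^1$ norm at most $(Cn|x|^2)^{r/2}Q(x)^{1/2}$.

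For $a\ne0$ and a Borel function $f$ with values in $[0,1]$, let
\[
\varphi_x(t)\coloneqq\int f(x,\eta+ta/|a|)\,\mu_x(d\eta).
\]
Moving the shift onto the density shows that $\varphi_x\in C^r(\Re)$ and that $|\varphi_x^{(r)}|$ obeys the preceding $L^1$ bound. By \eqref{eq:kolm}, $|\varphi_x''|\le Cn|x|^2Q(x)^{1/r}$. Given $x$, the variable $|a|g^\top x$ has mean zero and variance $|a|^2|x|^2$. Taylor's theorem, followed by the Cauchy--Schwarz and Jensen inequalities, gives
\begin{align*}
\bigl|\E[\varphi_x(|a|g^\top x)-\varphi_x(0)]\bigr|&\le Cn|a|^2\,\E\bigl[|x|^4Q(x)^{1/r}\bigr]\\
&\le Cn|a|^2\,(\E|x|^8)^{1/2}(\E Q(x))^{1/r}\le Cn^2|a|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Settling-time analysis}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge32$ and $q\ge33n\ln\kappa$. If an $(m,q)$-identifier settles in $J$ windows under Assumption~\ref{as:PE}, then
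\begin{equation}\label{eq:lower}
J\ge\frac{c\,\kappa}{n^7\ln\kappa}\,\bigl(2^m\kappa\bigr)^{-38/n^2}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:lower} fails, with $c$ small. Then $J\le\kappa$ and $\kappa\ge n^7$. We construct a pair satisfying Assumption~\ref{as:PE} on which the final error exceeds $1/10$. Define
\[
L\coloneqq\lceil16n\ln\kappa\rceil,\quad \bar k\coloneqq4LJ,\quad \tau\coloneqq2\sqrt{n/\kappa},\quad \epsilon\coloneqq12n^{3/2}\tau,\quad \zeta\coloneqq2^{-m}/\kappa .
\]

\emph{Step 1: stages and their data.} Since $q\ge2L$, we may divide time into \emph{stages} of $\lfloor q/(2L)\rfloor$ sampling intervals. Their length $h$ lies in $[T/(4L),T/(2L)]$, so $\bar kh\ge JT$. We may assume that the state is frozen after time $JT$. From now on, $s_k$ is the state after stage $k$, and the final estimate is a function of $s_{\bar k}$.

To $Z=[z,\,X]\in\Re^{p\times N}$, with first column $z$, associate the $p$ equations
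\begin{equation}\label{eq:data}
\Phi(Z)\,\theta=\frac{z}{2n\sqrt N},\qquad\Phi(Z)\coloneqq[-X/n,\;I_p]\in\Re^{p\times n}.
\end{equation}
To \emph{present} $Z$ during a stage is to let $(\phi,y^*)$ run through these equations, each multiplied by $M/\sqrt2$ and held for time $h/p$. The resulting transition is a Borel map, which we write as $s_k=F_k(s_{k-1},Z)$. If $|Z|\le n$, then $\Phi(Z)$ has operator norm at most $\sqrt2$, so $|\phi|\le M$.

For $x=(x_0,\xi)\in\Re\times\Re^{N-1}$ with $x_0\ne0$, and for $\eta\in\Re^p$, let
\[
\theta^*(x,\eta)\coloneqq\frac{(\xi,\;\eta/n)}{2\sqrt N\,x_0},\qquad
\mathcal E\coloneqq\{x:\ 1\le|x_0|\le2,\ |x|^2\le2N\}.
\]
If $Zx=\eta$, then $\theta^*(x,\eta)$ solves \eqref{eq:data}. If also $|Z|\le n$ and $x\in\mathcal E$, then $|\theta^*(x,\eta)|\le1$.

\emph{Step 2: a reference process.} We define inductively a process $(Z_k,s_k)$, for $0\le k\le\bar k$, that may be killed. Let $Z_0$ be standard Gaussian. At step $k$, for each state $s$, let $\nu_s$ be the law of $Z_k$ restricted to the event that the process is alive, $s_k=s$, and $|Z_k|\le n$. By Lemma~\ref{lem:walk}, we may apply Lemma~\ref{lem:split} to $\nu_s$. This gives functions $\psi_{s,i}$, which we set to zero on $\{|Z|>n\}$, and pairs $(S_{s,i},Y_{s,i})$. Their dependence on $k$ is suppressed.

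Given $(Z_k,s_k)=(Z,s)$, draw the label $\ell_k=(s,i)$ with probability $\psi_{s,i}(Z)$, and kill the process with the remaining probability. For each label $\ell$, fix a unit vector $w_\ell$ with $|S_\ell w_\ell|=\sigma_{\min}(S_\ell)$. If the process is not killed and $k<\bar k$, take a fresh standard Gaussian $g_k\in\Re^N$ and set
\[
Z_{k+1}\coloneqq Z_k+\epsilon\,w_{\ell_k}g_k^\top,\qquad s_{k+1}\coloneqq F_{k+1}(s_k,Z_{k+1}).
\]
After killing, $Z_k$ is held constant. This has the form required by Lemma~\ref{lem:walk}, so the induction continues.

The process \emph{survives} if it is not killed at any of the steps $0,\dots,\bar k$. The sequence $Z_k$ is a martingale with $\E|Z_{\bar k}|^2\le pN+\bar k\epsilon^2N$. At each step, the probability of being killed while $|Z_k|\le n$ is at most $2^m\zeta=1/\kappa$. By Doob's inequality, the probability of not surviving is at most
\begin{equation}\label{eq:kill}
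\tfrac18+\bar k\epsilon^2/n+(\bar k+1)/\kappa .
\end{equation}

Let $x\in\Re^N$ be standard Gaussian and independent of the whole process. Put
\[
O_k\coloneqq(x,\ell_k,Z_kx),\qquad O_k'\coloneqq(x,\ell_k,Z_{k+1}x),
\]
with a common cemetery value if the process has been killed. Condition on $\ell_k=\ell$ and change the last variable by the bijection $\eta\mapsto S_\ell(\eta-Y_\ell x)$. Lemma~\ref{lem:shift} then applies with $W=S_\ell(Z_k-Y_\ell)$ and $a=\epsilon S_\ell w_\ell$. Averaging over labels gives
\begin{equation}\label{eq:alpha}
\tv(O_k,O_k')\le Cn^2\epsilon^2\zeta^{-2/D}\le Cn^6\kappa^{-1}(2^m\kappa)^{38/n^2}\eqqcolon\alpha .
\end{equation}
Because \eqref{eq:lower} fails, a sufficiently small absolute constant $c$ ensures that $\bar k\alpha\le1/100$ and that \eqref{eq:kill} is at most $1/5$.

Let $\hat\xi(s)$ denote the first $N-1$ entries of the final estimate in state $s$. Consider the event
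\[
\mathcal A\coloneqq\bigl\{\text{the process survives},\ \ x\in\mathcal E,\ \ |\xi-2\sqrt N\,x_0\,\hat\xi(s_{\bar k})|>0.4\sqrt N\bigr\}.
\]
We have $\Pr(1\le|x_0|\le2)>0.27$. Since $N\ge29$, Chernoff bounds give, for every $b\in\Re^{N-1}$,
\[
\Pr(|x|^2>2N)\le(2/\e)^{N/2}<0.012,\qquad
\Pr(|\xi-b|\le0.4\sqrt N)\le\e^{0.08N}2^{-(N-1)/2}<0.001 .
\]
As $x_0$, $\xi$, and the process are independent, $\Pr(\mathcal A)\ge\frac45\cdot\frac14=\frac15$.

\emph{Step 3: a process with a constant parameter.} Let $P_x\coloneqq I-xx^\top/|x|^2$. In the reference process,
\[
Z_{k+1}=U_k+\epsilon\,w_{\ell_k}(P_xg_k)^\top,\qquad
U_k\coloneqq Z_k+\epsilon\,w_{\ell_k}\frac{g_k^\top x}{|x|^2}\,x^\top .
\]
Here $U_kx=Z_{k+1}x$, and, given $x$, the vector $P_xg_k$ is independent of $(\ell_k,U_k)$. Let $\pi_k(\cdot\mid x,\ell,\eta)$ be a regular conditional law of $U_k$ given $O_k'=(x,\ell,\eta)$. We may suppose that it is concentrated on $\{U:Ux=\eta\}$ for all $x\ne0$, $\ell$, and $\eta$, by replacing it with the point mass at $\eta x^\top/|x|^2$ on the exceptional null set.

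Define a second process $(\bar Z_k,\bar s_k)$ as follows. Start with independent standard Gaussians $x$ and $\bar Z_0$, and with $\bar s_0=s_0$. At step $k$, draw a label $\bar\ell_k$ or kill the process, using the same functions $\psi_{s,i}$ as before. If the process is not killed and $k<\bar k$, draw $\bar U_k$ from $\pi_k(\cdot\mid x,\bar\ell_k,\bar Z_kx)$, take a fresh standard Gaussian $\bar g_k$, and set
\begin{equation}\label{eq:true}
\bar Z_{k+1}\coloneqq\bar U_k+\epsilon\,w_{\bar\ell_k}(P_x\bar g_k)^\top,\qquad\bar s_{k+1}\coloneqq F_{k+1}(\bar s_k,\bar Z_{k+1}).
\end{equation}
In this process, $\eta\coloneqq\bar Z_kx$ does not depend on $k$. Thus $\bar s_k$ is the state of the identifier on data generated by the constant parameter $\theta^*(x,\eta)$. Survival implies that $|\bar Z_k|\le n$ for all $k\le\bar k$.

Write $\Xi_k\coloneqq(x,Z_k,s_k)$, with the cemetery value if the process was killed before step $k$, and define $\bar\Xi_k$ and $\bar O_k$ in the same way for the second process. One kernel takes $\Xi_k$ to $O_k$ and $\bar\Xi_k$ to $\bar O_k$. Since a label contains the state, a second kernel, given by $\pi_k$ and \eqref{eq:true}, takes $O_k'$ to $\Xi_{k+1}$ and $\bar O_k$ to $\bar\Xi_{k+1}$. By \eqref{eq:alpha},
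\[
\tv(\bar\Xi_{k+1},\Xi_{k+1})\le\tv(\bar O_k,O_k')\le\tv(\bar\Xi_k,\Xi_k)+\alpha .
\]
The last killing decision also uses a common kernel. Hence, in the second process, $\mathcal A$ has probability at least $1/5-\bar k\alpha\ge0.19$.

\emph{Step 4: persistent excitation.} Divide the stages into $4J$ consecutive \emph{groups} of $L$ stages. Fix a $(\tau/2)$-net of the unit sphere of $\Re^n$ with at most $(1+4/\tau)^n\le\kappa^n$ points. Let $v=(v_1,v_2)\in\Re^{N-1}\times\Re^p$ be a point of the net.

If $|v_1|<1/2$, then $|\Phi(Z)v|\ge|v_2|-|v_1|>1/3\ge2\tau$ whenever $|Z|\le n$.

If $|v_1|\ge1/2$, condition on a value $x\in\mathcal E$ and on everything drawn before $\bar g_k$. By \eqref{eq:true}, the scalar $w_{\bar\ell_k}^\top\Phi(\bar Z_{k+1})v$ is Gaussian with standard deviation
\[
\frac\epsilon n\,|P_x(0,v_1)|\ge\frac\epsilon n\,\frac{|v_1|\,|x_0|}{|x|}\ge\frac{\epsilon}{3n^{3/2}}=4\tau .
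\]
Whatever its mean, $|\Phi(\bar Z_{k+1})v|\ge2\tau$ with conditional probability at least $1/2$. Count such a stage as a success, and count all stages after killing as successes. By the Azuma--Hoeffding inequality, a given group has fewer than $L/4$ successes with probability at most $\e^{-L/8}\le\kappa^{-2n}$.

The union bound over groups and net points costs at most $4J\kappa^{-n}<0.01$. Hence there is an outcome in $\mathcal A$ for which, for every net point $v$, every group has at least $L/4$ stages with $|\Phi(\bar Z_k)v|\ge2\tau$. Fix this outcome. For an arbitrary unit vector $v$, approximation by a net point gives $|\Phi(\bar Z_k)v|\ge\tau$ in at least $L/4$ stages of every group. Therefore, over each group,
\[
\int\phi\phi^\top dt=\frac{M^2h}{2p}\sum_k\Phi(\bar Z_k)^\top\Phi(\bar Z_k)\ge\frac{M^2T\tau^2}{32p}\,I\ge\delta I .
\]
Extend $\phi$ periodically beyond time $\bar kh$. A group lasts at most $T/2$, so every interval of length $T$ contains a whole group. Thus $(\phi,\theta^*(x,\eta))$ satisfies Assumption~\ref{as:PE}. By the definition of $\mathcal A$, the final error exceeds $0.4\sqrt N/(2\sqrt N|x_0|)\ge1/10$. This contradicts the hypothesis that the identifier settles.
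\end{proof}

For fixed $n$ and $\kappa\to\infty$, Theorem~\ref{thm:lower} shows that settling in $O(\sqrt\kappa)$ windows requires
\[
m\ge\bigl(n^2/76-1-o(1)\bigr)\log_2\kappa .
\]
Up to a constant factor, this is the cost of storing $n$ data points to precision $1/\kappa$.

\section{A tuner with quantized recorded data}
\label{sec:upper}

We now show that each additional $O(n^2)$ bits can indeed halve the guaranteed settling time. In this section too, $n\ge32$ and $q\ge33n\ln\kappa$. Define
\[
A_k\coloneqq\frac1{M^2T}\int_{t_{k-1}}^{t_k}\phi\phi^\top dt,\qquad
b_k\coloneqq\frac1{M^2T}\int_{t_{k-1}}^{t_k}\phi\,y^*\,dt=A_k\theta^* .
\]
Under Assumption~\ref{as:PE}, $A_k\le I/q$, and any $q$ consecutive matrices $A_k$ sum to at least $I/\kappa$. The recorded information matrix will take values in the following set.

\begin{lemma}\label{lem:net}
For $\rho\in[1/\kappa,1]$, there is a set $\mathcal R$ of at most $(q^{10}/\rho)^{n^2/8}$ positive definite matrices that contains $\rho I$ and has the following property. For each symmetric $P$ with $\rho I\le P\le6I$, there is $[P]\in\mathcal R$ with $P\le[P]\le\e^{1/q}P$.
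\end{lemma}

\begin{proof}
The metric $d(P,P')\coloneqq\min\{t\ge0:\e^{-t}P\le P'\le\e^tP\}$ and the measure $(\det P)^{-(n+1)/2}dP$ are invariant under congruence. Under this measure, suitably normalized, the logarithms $\lambda_1,\dots,\lambda_n$ of the eigenvalues have density $\prod_{i<j}2\sinh(|\lambda_i-\lambda_j|/2)$. This follows from the usual eigenvalue Jacobian \cite{muirhead}.

Take a maximal $1/(2q)$-separated subset of $\{\rho I\le P\le6I\}$. The open balls of radius $1/(4q)$ about its points are disjoint, have equal measure, and lie in $\{\rho I/2\le P\le7I\}$. On the latter set, the $\lambda_i$ range over an interval of length $\ln(14/\rho)\le q$, and $\sum_{i<j}|\lambda_i-\lambda_j|\le(n^2/4)\ln(14/\rho)$. Its measure is therefore at most $q^n(14/\rho)^{n^2/8}$.

For the ball about $I$, restrict the $\lambda_i$ to $n$ intervals of length $1/(4qn)$ separated by gaps of the same length. This shows that each ball has measure at least $(4qn)^{-n(n+1)/2}\ge q^{-n(n+1)}$. The separated set thus has at most
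\[
q^{n^2+2n}(14/\rho)^{n^2/8}\le\tfrac12(q^{10}/\rho)^{n^2/8}
\]
points. Multiply them by $\e^{1/(2q)}$ and adjoin $\rho I$.
\end{proof}

Starting from $\vartheta_0=0$ and $R_0=\rho I$, consider the tuner
\begin{subequations}\label{eq:tuner}
\begin{align}
\vartheta_k&=\vartheta_{k-1}-(R_{k-1}+A_k)^{-1}(A_k\vartheta_{k-1}-b_k),\\
R_k&=\begin{cases}R_{k-1}&\text{if }A_k\le R_{k-1},\\ [R_{k-1}+A_k]&\text{otherwise,}\end{cases}\\
\theta_{qJ}&=\frac1J\sum_{j=1}^J\vartheta_{qj}.
\end{align}
\end{subequations}
As in a high-order tuner, the estimate $\theta$ is a filtered version of an auxiliary variable $\vartheta$. As in online concurrent learning, data are recorded only when they are sufficiently new, although the record enters the update as it does in least squares. We count the recordings by determinant doubling, a device also used in \cite{abbasi}.

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,C\ge1$ with the following property. Let $n\ge32$, $q\ge33n\ln\kappa$, and $m\ge m_0\coloneqq C_0n\log_2(q\kappa)$. Under Assumption~\ref{as:PE}, a rounded version of \eqref{eq:tuner} is an $(m,q)$-identifier that settles in $J$ windows, where
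\begin{equation}\label{eq:upper}
J\le C\,q^{12}\max\bigl\{1,\;\kappa\,2^{-8(m-m_0)/n^2}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\rho\in[1/\kappa,1]$, and let $u_k$ be the number of recordings up to step $k$. By induction, as long as $u_k\le q$, the matrices being rounded lie between $\rho I$ and $6I$, and
\[
\rho I\le R_k\le\e^{u_k/q}(1+u_k/q)I\le6I .
\]
At a recording, $R_{k-1}^{-1/2}A_kR_{k-1}^{-1/2}$ has an eigenvalue greater than one, so $\det R_k\ge2\det R_{k-1}$. Hence $2^{u_k}\le(6/\rho)^n\le(6\kappa)^n<2^q$. Thus $u_k$ never reaches $q$, and the tuner is well defined. Moreover, $R_k$ is nondecreasing and $A_k\le R_k$.

Let $\tilde\vartheta_k\coloneqq\vartheta_k-\theta^*$. Then $(R_{k-1}+A_k)\tilde\vartheta_k=R_{k-1}\tilde\vartheta_{k-1}$, which gives
\[
|\tilde\vartheta_{k-1}|^2_{R_{k-1}}=|\tilde\vartheta_k|^2_{R_{k-1}+A_k}+\Delta_k,\qquad
\Delta_k\coloneqq|\tilde\vartheta_k-\tilde\vartheta_{k-1}|^2_{R_{k-1}}+|\tilde\vartheta_k|^2_{A_k}.
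\]
Consider the Lyapunov function $V_k\coloneqq\e^{-u_k/q}|\tilde\vartheta_k|^2_{R_k}$. Since $R_k\le\e^{(u_k-u_{k-1})/q}(R_{k-1}+A_k)$, we have
\begin{equation}\label{eq:V}
V_k\le V_{k-1}-\Delta_k/3,\qquad \rho|\tilde\vartheta_k|^2/3\le V_k\le6|\tilde\vartheta_k|^2 .
\end{equation}
As $V_0\le\rho$, it follows that $\sum_k\Delta_k\le3\rho$ and $|\tilde\vartheta_k|\le\sqrt3$.

Let $q(j-1)<k\le qj$. Since $A_k\le R_{i-1}$ for $i>k$, the triangle inequality gives $|\tilde\vartheta_{qj}|_{A_k}\le\sum_{i=k}^{qj}\Delta_i^{1/2}$. Squaring, summing over these $k$, and using PE, we obtain
\[
|\tilde\vartheta_{qj}|^2\le\kappa q^2\sum_{i=q(j-1)+1}^{qj}\Delta_i .
\]
By convexity, $|\theta_{qJ}-\theta^*|^2\le3q^2\rho\kappa/J$. For $J\coloneqq\lceil1200q^2\rho\kappa\rceil$, the error is therefore at most $1/20$.

Now round $\vartheta_k$ after each step to a cubic lattice, with error at most $(20qJ\sqrt{18\kappa})^{-1}$. The recursion for $\tilde\vartheta_k$ is linear, with coefficients that depend only on $\phi$. The inequalities \eqref{eq:V} hold for all of its solutions, so its transition matrices have operator norm at most $\sqrt{18\kappa}$. Rounding thus changes each $\vartheta_k$ with $k\le qJ$ by at most $1/20$, and the final error is at most $1/10$. The rounded vector and its running sum are lattice points of norm at most $3J$. Since $J\le Cq^2\kappa$, they can be stored in $m_0$ bits for a suitable $C_0$.

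It remains to choose $\rho$. Let $\rho_*\coloneqq\max\{1/\kappa,\;q^{10}2^{-8(m-m_0)/n^2}\}$. If $\rho_*<1$, take $\rho=\rho_*$; by Lemma~\ref{lem:net}, $R_k$ takes at most $2^{m-m_0}$ values. Otherwise, take $\rho=1$; then nothing is ever recorded. In both cases $\rho\le\rho_*$, which gives \eqref{eq:upper}.
\end{proof}

Theorem~\ref{thm:upper} concerns memory only; we make no claim about the cost of computing $[\,\cdot\,]$. If $m\ge2m_0$, then $8(m-m_0)\ge4m$ and $(2^m\kappa)^{38}\le2^{40m}$. Since also $n^7\ln\kappa\le q^7$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give \eqref{eq:law}.

The polynomial factors become negligible when the excitation is weak. Fix $n\ge32$ and $K>C_0n$, take $q=\lceil33n\ln\kappa\rceil$, and let the memory consist of $K$ words of $\log_2\kappa$ bits. As $\kappa\to\infty$,
\[
1-\frac{38(K+1)}{n^2}-o(1)\;\le\;\frac{\ln J^*}{\ln\kappa}\;\le\;\max\Bigl\{0,\;1-\frac{8(K-C_0n)}{n^2}\Bigr\}+o(1).
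\]

\section{Robust high-order tuners with soft resets}
\label{sec:robust}

The reason given in \cite{le-teel} for insisting on uniform stability is that it provides robustness to small disturbances. Robustness is also what brings a continuous-time tuner within the scope of Theorem~\ref{thm:lower}. Consider a tuner of order $K$,
\begin{equation}\label{eq:inclusion}
\dot z\in\mathcal F(t,z,\phi,y^*),\qquad z(0)=z_0\in\Re^K,\qquad\theta=H(t,z),
\end{equation}
where $\mathcal F$ has a closed graph, is locally bounded, and has nonempty convex values. The two high-order tuners of \cite{le-teel} that use no recorded data have this form with $K=2n$. The form is preserved when one adds filter stages, continuous nonlinear or time-varying gains, or soft resets defined by the set-valued sign mapping. The maps $\mathcal F$ and $H$ may depend on $M$, $T$, and $\delta$.

We say that \eqref{eq:inclusion} \emph{settles in $J$ windows with margin $\varsigma\in(0,1]$} if the following holds for every pair satisfying Assumption~\ref{as:PE}. Every solution from $z_0$ of
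\begin{equation}\label{eq:perturbed}
\dot z\in\mathcal F(t,z+d_1,\phi,y^*)+d_2,\qquad|d_1(t)|\le\varsigma,\quad|d_2(t)|\le\varsigma/T,
\end{equation}
remains in the unit ball up to time $JT$ and satisfies $|\theta(JT)-\theta^*|\le1/10$. The unit ball is a normalization, so $\varsigma$ measures the disturbances relative to the range of the state.

\begin{theorem}\label{thm:robust}
Let $n\ge32$. If the tuner \eqref{eq:inclusion} settles in $J$ windows with margin $\varsigma$, then, with the constant $c$ of Theorem~\ref{thm:lower},
\[
J\ge\frac{c\,\kappa^{1-38/n^2}}{n^7\ln\kappa}\left(\frac{\varsigma}{100\,n\ln\kappa}\right)^{38K/n^2}.
\]
\end{theorem}

\begin{proof}
Let $q\coloneqq\lceil33n\ln\kappa\rceil$, so that $3q\le100n\ln\kappa$. Take an ordered $(\varsigma/q)$-net of the unit ball that contains $z_0$ and has at most $(3q/\varsigma)^K$ points. We use it as the state set of an identifier, with $s_0\coloneqq z_0$ and $H_k\coloneqq H(t_k,\cdot)$.

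Given $s_{k-1}$ and the data, consider the unperturbed solutions on $[t_{k-1},t_k]$ that start at $s_{k-1}$ and remain in the closed unit ball. Let $s_k$ be the first net point at distance at most $\varsigma/q$ from the endpoint of such a solution. If there is no such solution, let $s_k\coloneqq z_0$. For piecewise constant data with prescribed switching times, the set of data values for which a given net point qualifies is closed. This follows from the Arzel\`a--Ascoli theorem and the fact that, under our conditions on $\mathcal F$, uniform limits of solutions are solutions \cite{goebel}. The transition maps are therefore Borel.

Under Assumption~\ref{as:PE}, we claim that for $k\le qJ$ the state $s_k$ is the value at $t_k$ of a solution of \eqref{eq:perturbed}. Suppose that this holds for $k-1$. Unperturbed continuations exist locally and, by hypothesis, remain in the unit ball, so they extend to $t_k$. Hence $s_k=z^0(t_k)+v$ for one such continuation $z^0$ and some $|v|\le\varsigma/q$. The function
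\[
z(t)\coloneqq z^0(t)+\frac{q(t-t_{k-1})}{T}\,v
\]
joins $s_{k-1}$ to $s_k$ and solves \eqref{eq:perturbed} with $d_1=z^0-z$ and $d_2=qv/T$. This proves the claim. The identifier therefore settles in $J$ windows, and Theorem~\ref{thm:lower} applies with $2^m=(3q/\varsigma)^K$.
\end{proof}

For fixed $n\ge32$ and $K$, consider any family of tuners indexed by $\kappa\to\infty$. If their margins are at least $\kappa^{-a}$ for a fixed $a\ge0$, then
\[
J\ge\kappa^{1-38(aK+1)/n^2-o(1)} .
\]
For high-order tuners with $K=O(n)$ states and fixed $a$, the exponent of the gradient algorithm can thus be improved by at most $O(1/n)$, whatever filters, gains, and soft resets are used. Conversely, settling in $O(\sqrt\kappa)$ windows forces
\[
\varsigma\le\kappa^{-(n^2/76-1)/K+o(1)},
\]
which is $\kappa^{-\Omega(n)}$ when $K=O(n)$. Theorem~\ref{thm:robust} makes no assertion about tuners that have no robustness margin.

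\begin{thebibliography}{99}

\bibitem{morgan} A. P. Morgan and K. S. Narendra, ``On the uniform asymptotic stability of certain linear nonautonomous differential equations,'' \emph{SIAM J. Control Optim.}, vol. 15, 1977.

\bibitem{sastry} S. Sastry and M. Bodson, \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice Hall, 1989.

\bibitem{chitour} Y. Chitour, P. Mason, and D. Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935.

\bibitem{morse} A. S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.

\bibitem{gaudio} J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, E. Lavretsky, and T. E. Gibson, ``A class of high order tuners for adaptive systems,'' \emph{IEEE Control Systems Letters}, vol. 5, 2021.

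\bibitem{cui} Y. Cui and A. M. Annaswamy, ``Accelerated performance and accelerated learning with discrete-time high-order tuners,'' arXiv:2203.16438.

\bibitem{chowdhary} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE CDC}, 2010.

\bibitem{le-teel} J. H. Le and A. R. Teel, ``Concurrent learning in high-order tuners for parameter identification,'' arXiv:2204.01346.

\bibitem{raz} R. Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016.

\bibitem{hamoudi} Y. Hamoudi, F. Magniez, T. Vidick, and P. Wu, ``Fast learning requires good memory, even quantum memory: A tight time-space lower bound for parity learning,'' arXiv:2612.45339.

\bibitem{dagan} Y. Dagan, G. Kur, and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Proc. COLT}, 2019.

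\bibitem{sharan} V. Sharan, A. Sidford, and G. Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019.

\bibitem{openai} OpenAI, ``Memory and precision in noiseless Gaussian regression,'' preprint, github.com/openai/math, 2026.

\bibitem{alvarez} R. Jenkinson Alvarez, ``Prediction is not a sufficient memory state,'' arXiv:2610.13881.

\bibitem{blanchard} M. Blanchard, ``Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems,'' in \emph{Proc. FOCS}, 2024.

\bibitem{menart} M. Menart, A. Nikolov, and O. Shamir, ``Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory,'' arXiv:2607.24827.

\bibitem{goos} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.

\bibitem{kaufman} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol. 15, 1968.

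\bibitem{kolmogorov} A. N. Kolmogorov, ``On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval,'' \emph{Amer. Math. Soc. Translations}, no. 4, 1949.

\bibitem{muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\end{thebibliography}

\end{document}
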